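# The price of a multiplicity-independent rate for a sixth order solver: superpolynomially many starting points or iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and George gave a convergence ball for a sixth order family with a free real parameter $b_1$. We study the family near clustered solutions, where this ball is too small to be useful. Exactly one parameter, the transcendental number $b_*=1.2479\ldots$, keeps the convergence factor at multiple zeros of polynomials bounded away from 1. The sharp bound is $0.79916\ldots$.

For this parameter, consider complex polynomials of degree $d$ with zeros in the unit disc. Let $N_d$ be the least number of fixed starting points from which every simple zero is found, in a number of steps polynomial in the logarithm of its distance to the other zeros. We prove that
$$\exp(cd^{1/3}/\log\log d)\le N_d\le\exp(Cd\log^2d)$$
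for large $d$. For Newton's method, $O(d\log^2d)$ points are known to suffice.

2020 *Mathematics Subject Classification*: 65H04, 65J15, 37F10.

*Key words and phrases*: sixth order method, multiple zero, starting point, lower bound.

## 1. Introduction

Let $F$ be a Fréchet differentiable operator between Banach spaces. To approximate a solution $x_*$ of
$$F(x)=0,\tag{1.1}$$
Argyros and George [1] analyse the sixth order family (see also [2])
$$\begin{aligned}
y_n&=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\\
z_n&=x_n-\big[\tfrac58I+\tfrac38(F'(y_n)^{-1}F'(x_n))^2\big]F'(x_n)^{-1}F(x_n),\\
x_{n+1}&=z_n-(b_2F'(x_n)+b_3F'(y_n))^{-1}(F'(x_n)+b_1F'(y_n))F'(x_n)^{-1}F(z_n).
\end{aligned}\tag{1.2}$$
Here $b_1\ne-1$ is real, $b_2=-(3b_1+1)/2$ and $b_3=(5b_1+3)/2$. (The second substep is printed in [1] with $F(y_n)$, but formulas (2.21)–(2.22) of the proof use $F(x_n)$, as we do.) One aim of [1] is to tell the user where to start. The answer given is a ball $B(x_*,r)$ on which the method converges.

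The radius $r$ cannot exceed the distance $\sigma$ from $x_*$ to the other solutions. For $F(x)=x^d-\varepsilon^d$, for example, the ball shrinks to a point as $\varepsilon\to0$. From any fixed $x_0\neq0$, the method then sees a zero of multiplicity $d$. So we ask how fast (1.2) can approach a cluster, and how many starting points it needs to find every solution inside.

Theorem 2.1 answers the first question. The convergence factor at a polynomial zero of multiplicity $m$ is $1+O(1/m)$, as for Newton's method, unless $b_1$ equals
$$b_*=\frac{3-e^{2/3}}{3e^{2/3}-5}=1.24794\ldots$$
For $b_1=b_*$ the factor is below $0.8$ for every $m$.

For the second question, let $\mathcal P_d$ be the set of complex polynomials of degree $d$ with zeros in the closed unit disc. Call $S\subset\mathbb C$ a *starting set* if there is an exponent $q$, which may depend on $d$ and $S$, with the following property. For each $F\in\mathcal P_d$ and each simple zero $x_*$ of $F$, some orbit from $S$ converges to $x_*$ and enters $B(x_*,\sigma)$ within $(2+|\log\sigma|)^q$ steps. Let $N_d$ be the least size of a starting set for (1.2) with $b_1=b_*$. Our main result, which follows from Theorems 3.3 and 3.4, is that for large $d$,
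$$\exp\Big(\frac{c\,d^{1/3}}{\log\log d}\Big)\le N_d\le\exp(Cd\log^2d).\tag{1.3}$$

The closest earlier work concerns Newton's method. Hubbard, Schleicher and Sutherland [7] found about $1.11d\log^2d$ points from which it finds all zeros of all $F\in\mathcal P_d$. Schleicher [10] obtained, with a set of comparable size, iteration bounds polynomial in $d$ and in the number of digits required.

Canela, Evdoridou, Garijo and Jarque [3] proposed constructing such sets for Traub's method, and computed its factors at multiple zeros. Canela, Garijo and Jarque [4] showed that the unboundedness of immediate basins, on which [7] rests, fails for Halley's method. We know of no earlier superpolynomial lower bound for a method that has finite starting sets.

Fast convergence at zeros of unknown multiplicity goes back to Schröder [11], whose method uses $F''$. The study of a degenerating family one scale at a time is also standard; see Kiwi [8]. The new ingredient is a focusing effect. A single zero can compress a disc of orbits of relative radius about $d^{-1/3}$, and $O(\log\log d)$ zeros suffice to capture that whole disc.

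Section 2 treats the behaviour near clusters, Section 3 proves (1.3), and Section 4 gives a numerical example. Unless stated otherwise, $c$ and $C$ denote positive absolute constants whose values may change.

## 2. Local convergence analysis

Define
$$W(t)=\frac58+\frac3{8t^2},\qquad M(t)=\frac{2(1+b_1t)}{(3+5b_1)t-(1+3b_1)}.$$
For scalar $F$, one step of (1.2) is $x\mapsto R_F(x)$, where
$$u=\frac{F(x)}{F'(x)},\quad t=\frac{F'(x-\frac23u)}{F'(x)},\quad z=x-W(t)u,\quad R_F(x)=z-M(t)\frac{F(z)}{F'(x)}.\tag{2.1}$$
This construction commutes with affine changes of variable and ignores constant factors of $F$.

For an integer $m\ge1$ put $\delta=1/m$ and
$$t_m=(1-\tfrac23\delta)^{m-1},\qquad h_m=1-\delta W(t_m),\qquad \lambda_m=h_m-\delta M(t_m)h_m^m.\tag{2.2}$$
Then $R_{x^m}(x)=\lambda_mx$, and $\lambda_1=0$.

The same factor occurs in Banach space. Let $F$ be a continuous $m$-homogeneous polynomial with $F'(x_0)$ invertible, and let $M(t_m)$ be finite. Since $F'(x)x=mF(x)$ and $F'(sx)=s^{m-1}F'(x)$, method (1.2) gives $x_1=\lambda_mx_0$.

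Set
$$\tau=e^{-2/3},\qquad \mu=\frac{27(1-\tau)^2}{8\tau}=1.5563\ldots,\qquad\theta=\mu e^{-W(\tau)}=0.20083\ldots$$
The function $M$ has its pole at $\tau$ exactly when $b_1=b_*$. In that case
$$M(t)=\frac{3\tau-1}2+\frac{4\mu\tau}{9(t-\tau)}.\tag{2.3}$$

**Theorem 2.1.** *If $b_1\ne b_*$, then $\lambda_m=1+O(1/m)$, with a constant depending on $b_1$. If $b_1=b_*$, then*
$$\tfrac1{30}<\lambda_m<1-\theta<\tfrac45\quad(m\ge2),\qquad\lim_{m\to\infty}\lambda_m=1-\theta.$$

*Proof.* Expanding the logarithm gives
$$\log\frac{t_m}\tau=\sum_{k\ge1}\Big(\frac{(2/3)^k}k-\frac{(2/3)^{k+1}}{k+1}\Big)\delta^k.$$
The coefficients are positive. The first is $4/9$ and the others sum to $2/9$. Hence $t_m$ decreases to $\tau$, and
$$\tfrac49\delta\le\log(t_m/\tau)\le\tfrac49\delta(1+\tfrac12\delta).\tag{2.4}$$
If $b_1\neq b_*$, then $M(t_m)$ is bounded for large $m$, which proves the first assertion.

Let $b_1=b_*$ and $m\ge2$. From (2.3), (2.4) and the inequalities $1/s-1/2\le1/(e^s-1)\le1/s$ for $s>0$, we get
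$$\mu(1-\delta)\le\delta M(t_m)\le\mu+0.271\delta<1.7.\tag{2.5}$$
Since $h_m^m\to e^{-W(\tau)}$, the limit follows.

Next, $47/32\le W(t_m)<W(\tau)<2.048$ and $h_2=17/64$. Therefore $h_m>1/4$ and $h_m^{m-1}\le e^{-47/64}<1/2$. By (2.5), $\lambda_m>\frac14(1-0.85)>1/30$.

Finally, the inequality $(1-a/m)^m\ge e^{-a}(1-a^2/m)$ for $0\le a\le m$ yields $h_m^m\ge e^{-W(\tau)}\max(0,1-4.2\delta)$. Thus
$$1-\lambda_m\ge\tfrac{47}{32}\delta+\theta(1-5.2\delta)>\theta.\qquad∎$$

**From now on $b_1=b_*$.** The next lemma shows that a cluster acts like a multiple zero. Powers of maps denote iterates.

**Lemma 2.2.** *There is $K=d^C$ with the following property. Let $F$ be a polynomial of degree $d\ge2$ with $m$ zeros in $|x|\le a$ and the others in $|x|\ge A$, where $0\le a<A\le\infty$.*

(a) *Let $m\ge2$, $k\geq0$, $x\ne0$ and $\eta:=K\big(a/|\lambda_m^kx|+|x|/A\big)\le1/2$. Then the first $k$ steps from $x$ are defined, and*
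$$|R_F^k(x)-\lambda_m^kx|\le\eta|\lambda_m^kx|.$$

(b) *If $m=1$, $a=0$ and $|x|\le A/K$, then the step is defined and $|R_F(x)|\le|x|/2$.*

*Proof.* Let $\xi_1,\dots,\xi_d$ be the zeros, with the inner ones first. For $x\ne0$ put $\varepsilon(x)=a/|x|+|x|/A$. Then $R_F(x)=xR_f(1)$, where
$$f(v)=\prod_{i\le m}(v-\xi_i/x)\prod_{i>m}(1-xv/\xi_i).$$
If $d\varepsilon\le1$, the moduli of the coefficients of $f-v^m$ sum to at most $2d\varepsilon$. So $f-v^m$ and its derivative are $O(d^2\varepsilon)$ on the closed unit disc.

Consider the evaluation of (2.1) and (2.3) for $v^m$ at $v=1$. Both auxiliary nodes lie in $[0,1-2/(3d)]$, and all intermediate quantities are $O(d)$. The divisors $m$, $t_m$ and $t_m-\tau$ exceed $1/(5d)$. The number of operations is fixed, so each perturbation is magnified by at most a fixed power of $d$. Hence, for a suitable $K_0=d^C$, the step is defined and
$$|R_F(x)-\lambda_mx|\le\tfrac1{30}K_0\varepsilon(x)|x|\qquad\text{whenever }K_0\varepsilon(x)\le1.$$

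Take $K=20K_0$. Part (b) is immediate. For (a), use induction on $k$. The earlier iterates satisfy $\varepsilon(R_F^i(x))\le2\varepsilon(\lambda_m^ix)$. As $1/30<\lambda_m<4/5$, the relative errors of the $k$ steps sum to at most $\eta/2$. Their combined effect is at most $e^{\eta/2}-1\le\eta$. ∎

**Remark 2.3.** By the Hermite–Lindemann theorem, $\tau$ and $b_*$ are transcendental. A rational function with algebraic coefficients has no pole at $\tau$. So if $W$ and $M$ are replaced by any such functions, (2.2) gives $\lambda_m\to1$. Among rational weights in (2.1), a transcendental coefficient is therefore unavoidable.

## 3. Choice of the starting points

We use the following facts about rational maps of degree at least two [9].

- Attracting and repelling fixed points with nonzero multiplier have Koenigs linearizations.
- The Julia set is nowhere dense if the Fatou set is nonempty.
- Every Fatou component is eventually mapped to a periodic attracting (possibly superattracting) basin, parabolic basin, Siegel disc or Herman ring. This is Sullivan's theorem together with the classification of periodic components.

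For $m\ge3$ let $G_m$ be the rational map $R_F$ for $F(x)=x^{m-1}(x-1)$. By Lemma 2.2, $G_m(x)\sim\lambda_mx$ at $\infty$ and $G_m(x)\sim\lambda_{m-1}x$ at $0$. Thus $\infty$ is repelling and $0$ is attracting. Define
$$\Psi_m(\zeta)=\lim_{k\to\infty}G_m^k(\lambda_m^{-k}\zeta),\qquad\kappa_m(x)=\lim_{k\to\infty}\lambda_{m-1}^{-k}G_m^k(x),\qquad T_m=\kappa_m\circ\Psi_m.$$
The first limit is locally uniform on $\mathbb C^*=\mathbb C\setminus\{0\}$ in the spherical metric. It is a nonconstant meromorphic function, and $\Psi_m(\lambda_m\zeta)=G_m(\Psi_m(\zeta))$. The second limit is holomorphic on the basin of $0$ and vanishes exactly at the iterated preimages of $0$.

We sort the points $\zeta\in\mathbb C^*$ into three types:

- $\zeta$ *passes* if $\Psi_m(\zeta)$ lies in the basin of $0$ and $T_m(\zeta)\ne0$;
- $\zeta$ is *stopped* if $\Psi_m(\zeta)$ lies in the Fatou set but not in that basin;
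- $\zeta$ is *exceptional* otherwise.

The exceptional points form a meagre set. The type of $\zeta$ depends only on its class in the torus $\mathbb T_m=\mathbb C^*/\lambda_m^{\mathbb Z}$, and $T_m$ induces a map from the passing classes to $\mathbb T_{m-1}$. We use the metric $|d\zeta|/|\zeta|$. By Theorem 2.1, these tori have bounded area and injectivity radius bounded below.

**Lemma 3.1.** *There are $c,C>0$ such that, for large $d$, for $d/2<m\le d$ and for $\varrho=cd^{-1/3}$, the following hold.*

(a) *There is $\zeta_m\in\mathbb T_m$ such that, for $0<\rho\le\varrho$, the disc $B(\zeta_m,\rho)$ consists of passing points, and $T_m$ maps it into an open disc of radius $\rho^2/\varrho$.*

(b) *Some open disc of radius $d^{-C}$ in $\mathbb T_m$ consists of stopped points.*

*Proof.* Put $\omega=\delta/(x-1+\delta)$ and $\nu=x\omega=\omega+\delta(1-\omega)$. For $F=x^{m-1}(x-1)$, direct substitution in (2.1) gives $u=\delta x(1-\omega)$ and
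$$t=\big(1-\tfrac23\delta(1-\omega)\big)^{1/\delta-2}\big(1-\tfrac23\nu(1-\omega)\big),$$
$$\frac{F(z)}{F(x)}=\big(1-W(t)\delta(1-\omega)\big)^{1/\delta-1}\big(1-W(t)\nu\big).$$
Both expressions are holomorphic in $(\delta,\omega)$ near $(0,0)$. For $\omega=0$ we have $\log(t/\tau)=\frac49\delta+O(\delta^2)$. For $\delta=0$ we have
$$\log(t/\tau)=\tfrac23\omega+\log\big(1-\tfrac23\omega(1-\omega)\big)=\tfrac49\omega^2+O(\omega^3).$$
Inserting these expansions in (2.1) and (2.3), we obtain
$$\frac{G_m(x)}x=1-\frac{\delta\,\big(\theta+O(\delta+|\omega|)\big)}{\delta+\omega^2+O(\delta^2+\delta|\omega|+|\omega|^3)}.\tag{3.1}$$

If $|x-1|\ge1/20$, then $\omega=O(\delta)$, so $G_m(x)/x=1-\theta+O(\delta)$. The Schwarz lemma at $\infty$ and at $0$ gives
$$G_m(x)=\lambda_mx+O(\delta)\quad(|x|\ge1.05),\qquad G_m(x)=\lambda_{m-1}x+O(\delta|x|^2)\quad(|x|\le0.95).$$
Summing geometric series, and using $0.9/\lambda_m>1.1$, we find
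$$\Psi_m(\zeta)=\zeta+O(\delta)\quad(|\zeta|\ge0.9),\qquad\kappa_m(x)=x(1+O(\delta))\quad(|x|\le0.95).\tag{3.2}$$
So $\Psi_m$ near $1$ and $\kappa_m$ near $1-\theta$ tend to the identity, together with their derivatives. By Lemma 2.2(b), applied at the simple zero $1$, this zero attracts a disc of radius $d^{-C}$ about it. This proves (b).

Now put $x=1+\delta^{1/3}v$, with $v$ in a compact subset of $\mathbb C^*$. Then $\omega^2/\delta=\delta^{1/3}v^{-2}+O(\delta)$, and (3.1) becomes
$$G_m(1+\delta^{1/3}v)=1-\theta+\delta^{1/3}\Big((1-\theta)v+\frac\theta{v^2}\Big)+O(\delta^{2/3}).$$
The function in parentheses has a critical point at $v_0=(2\theta/(1-\theta))^{1/3}$. By Hurwitz's theorem, $G_m$ has a critical point $c_m=1+\delta^{1/3}(v_0+o(1))$. Cauchy's estimates in the variable $v$ give
$$|G_m(x)-G_m(c_m)|\le Cm^{1/3}|x-c_m|^2\qquad(|x-c_m|\le cm^{-1/3}).$$
Let $\zeta_m$ be the preimage of $c_m$ under $\Psi_m$ near $1$. Then (a) follows from (3.2) after decreasing $c$. ∎

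The next lemma shows that stopped orbits survive small perturbations for a long time.

**Lemma 3.2.** *Fix $m\ge3$.*

(a) *Formula (2.1) for $G_m$ is defined at every point of $\mathbb C^*$ that is not a pole of $G_m$.*

(b) *Let $w$ lie in the Fatou set of $G_m$ but not in the basin of $0$. There are a compact set $V\subset\mathbb C^*$ containing no pole and a neighbourhood $U$ of $w$ with the following property for all small $\eta>0$. If $w_0\in U$, and $|w_{i+1}-G_m(w_i)|\le\eta$ whenever $w_i\in V$, then $w_i\in V$ for all $i\le\eta^{-1/3}$.*

*Proof.* (a) The formula can fail only if $x=1-\delta$, $t=0$ or $t=\tau$. In the first two cases $z\to\infty$ and $M(t)$ has a nonzero limit. The term containing $F(z)$ then dominates, so $G_m$ has a pole.

Both $t$ and $F(z)$ are nonconstant rational functions of $x$ with rational coefficients. If $t(x)=\tau$, then $x$ is transcendental, and so $F(z)\neq0$ there. The pole of $M$ is therefore not cancelled.

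(b) In this part constants depend on $m$ and $w$. By the classification, the orbit of $w$ accumulates only on a nonrepelling cycle or on closed curves in the Fatou set. Its closure is forward invariant and omits $0$ and $\infty$, so it contains no pole. Let $V$ be a small compact neighbourhood of this closure.

Let $p$ be the period of the component in which the orbit lands. By continuity we may skip finitely many steps and then consider only every $p$th term. These terms follow $G_m^p$ with errors $O(\eta)$.

In the attracting case, a small disc traps the sequence forever. In a rotation domain, the modulus of the linearizing coordinate changes by $O(\eta)$ at each return, which suffices.

In the parabolic case write $G_m^p(\xi)=\xi+\beta\xi^{l+1}+\cdots$ in a local coordinate, with $\beta\ne0$, and put $v=-1/(l\beta\xi^l)$. The orbit enters an arbitrarily small petal $\operatorname{Re}v>v_1$ on which $|v\circ G_m^p-v-1|<1/4$. While $|v|\le\eta^{-2/5}$, an error $O(\eta)$ in $\xi$ changes $v$ by $O(\eta|v|^2)<1/4$. Hence each of the first $\eta^{-1/3}$ returns adds to $v$ a number within $1/2$ of $1$, and the sequence stays in the petal. ∎

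We can now prove the lower bound.

**Theorem 3.3.** *Let $b_1=b_*$, let $d$ be large, and let $S\subset\mathbb C$ have at most $\exp(cd^{1/3}/\log\log d)$ points. Then there are polynomials $F\in\mathcal P_d$ with only simple zeros, each with a zero $x_*$ for which the following holds, and with $\sigma$ arbitrarily small. No orbit of (1.2) starting in $S$ enters $B(x_*,\sigma)$ during its first $\sigma^{-1/(50d)}$ steps.*

*Proof.* Choose $x_*\notin S$ with $|x_*|<1/2$, and translate it to $0$.

*Step 1: stopping all points in the limit model.* We choose $\alpha_d,\alpha_{d-1},\ldots\in\mathbb C^*$ in turn. For $s\in S$ put $p_d(s)=s$. Call $s$ *alive at level $m$* if $p_m(s)$ is defined. We always choose $\alpha_m$ so that none of the points $p_m(s)/\alpha_m$ is exceptional; such choices are dense. If $p_m(s)/\alpha_m$ passes, put
$$p_{m-1}(s)=T_m(p_m(s)/\alpha_m).$$
Otherwise $s$ is stopped at level $m$. Division by $\alpha_m$ is a translation of $\mathbb T_m$, and every translation arises in this way.

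Divide the levels $d/2<m\le d$ into blocks of $k+1$ consecutive levels. Here $k=O(\log\log d)$ is chosen so that $2^{-2^k}\varrho$ is less than the radius in Lemma 3.1(b).

At the start of a block, averaging over the torus gives an open disc of radius $\varrho/2$ that contains the positions of at least a fraction $c\varrho^2$ of the living points. Translate its centre to $\zeta_m$. The disc is open and the group of points in it is finite, so we may perturb the translation to avoid exceptional points.

By Lemma 3.1(a), this group passes and arrives in an open disc of radius $\varrho/4$. Repeat the operation with the same group. After $k$ levels the group lies in an open disc of radius $2^{-2^k}\varrho$. At the last level of the block, translate it into the disc of Lemma 3.1(b), where it is stopped.

Each block multiplies the number of living points by at most $1-cd^{-2/3}$. There are at least $cd/\log\log d$ blocks. If the constant in the theorem is small enough, every $s\in S$ is therefore stopped at some level $m>d/2$. Set the remaining $\alpha_m$ equal to $1$.

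*Step 2: the polynomials.* For the rest of the proof, constants may depend on $d$, $S$ and the $\alpha_m$. For a large integer $n$ put
$$e_{d+1}=1,\qquad e_m=\alpha_m\lambda_m^ne_{m+1}\quad(2\le m\le d),\qquad F(x)=x\prod_{m=2}^d(x-e_m),$$
and write $R=R_F$. The zeros are simple and tend to $0$ as $n\to\infty$. Moreover, $\sigma=|e_2|\ge c\,30^{-dn}$.

Up to a constant factor, the coefficients of $F(e_mv)$ differ from those of $v^{m-1}(v-1)$ by $O((4/5)^n)$. By Lemma 3.2(a), for $m\ge3$,
$$R(e_mv)/e_m=G_m(v)+O((4/5)^n)\tag{3.3}$$
on compact subsets of $\mathbb C^*$ containing no pole of $G_m$.

*Step 3: the orbits follow the model.* Let $s$ be alive at level $m$. Put $\zeta=p_m(s)/\alpha_m$ and $N=(d-m)n$. We claim that, for each fixed $i\ge0$,
$$R^{N+n+i}(s)/e_m\to G_m^i(\Psi_m(\zeta))\qquad(n\to\infty).\tag{3.4}$$

We use downward induction on $m$. For each fixed $j\ge0$, the quantity $R^{N+j}(s)/e_{m+1}$ has a limit $w_j$ as $n\to\infty$, and $\lambda_m^{-j}w_j\to p_m(s)$ as $j\to\infty$. For $m=d$ this holds with $w_j=\lambda_d^js$. For $m<d$ it follows from (3.4) at level $m+1$ and the definition of $\kappa_{m+1}$.

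Fix a large $j$. Apply Lemma 2.2(a) to the next $n-2j$ steps, with $a=|e_m|$ and $A=|e_{m+1}|$ (or $A=\infty$ if $m=d$). The relative error is $O(\lambda_m^j)$, so
$$R^{N+n-j}(s)/e_m=\lambda_m^{-j}\zeta(1+\eta_{n,j}),\qquad\lim_{j\to\infty}\limsup_{n\to\infty}|\eta_{n,j}|=0.$$

For $\zeta'$ near $\zeta$ and $j$ large, the first $j+i$ iterates of $\lambda_m^{-j}\zeta'$ under $G_m$ avoid $0$ and the poles. Indeed, all but a bounded number of them lie near $\infty$. The others lie near points $\Psi_m(\lambda_m^l\zeta)$, which are neither $0$ nor poles because $\zeta$ is not exceptional. We may therefore apply (3.3) $j+i$ times. Letting $n\to\infty$ and then $j\to\infty$, we obtain (3.4) from the definition of $\Psi_m$.

The same estimates show that all iterates up to time $N+n$ are defined and have modulus at least $c|e_m|$.

*Step 4: conclusion.* Let $s$ be stopped at level $m$. Apply Lemma 3.2(b) with $w=\Psi_m(\zeta)$, using (3.3) and (3.4). After time $N+n$, the orbit stays in $e_mV$ for at least $c(5/4)^{n/3}$ steps. Since $|e_m|/\sigma\to\infty$, it has not entered $B(0,\sigma)$ by then. Finally, $\frac13\log\frac54>\frac1{50}\log30$, so $c(5/4)^{n/3}>\sigma^{-1/(50d)}$ for large $n$. ∎

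For the upper bound we use analytic capacity [6]. For compact $E\subset\mathbb C$, the number $\gamma(E)$ is the largest value of $|\lim_{x\to\infty}x\phi(x)|$ over functions $\phi$ holomorphic off $E$ with $|\phi|\le1$ and $\phi(\infty)=0$. It is monotone in $E$, and for a disc it equals the radius. We need three facts.

(C1) Tolsa's theorem [12] states that $\gamma(\bigcup E_i)\le C\sum\gamma(E_i)$ for any finite family of compact sets.

(C2) Let $\phi$ be extremal, normalized by $x\phi(x)\to\gamma(E)$. Then $|\phi(x)|\le\gamma(E)/\operatorname{dist}(x,E)$ [6]. If $E\subset\bar B(0,s)$, the Schwarz lemma then gives $|x\phi(x)-\gamma(E)|\le6s\gamma(E)/|x|$ for $|x|\ge2s$.

(C3) Let $E\subset\bar B(a,L)$, and let $\phi$ be holomorphic with $|\phi|\le1$ on $B(a,2L)\setminus E$. Then
$$\Big|\frac1{2\pi i}\oint_{|x-a|=3L/2}\phi(x)\,dx\Big|\le7\gamma(E).$$
To see this, subtract from $\phi$ its Cauchy integral over this circle, which is bounded by $6$ on $\bar B(a,5L/4)$. The difference extends to the whole complement of $E$, vanishes at $\infty$ and is bounded by $7$.

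**Theorem 3.4.** *Let $b_1=b_*$, $d\ge2$ and $F\in\mathcal P_d$, and let $x_*$ be a simple zero of $F$. There is a disc of radius $\exp(-Cd\log^2d)$, centred in $\bar B(x_*,2)$, from every point of which (1.2) is well defined and converges to $x_*$. These orbits enter $B(x_*,\sigma)$ within $C(d\log d+|\log\sigma|)$ steps. Hence a square grid of $\exp(O(d\log^2d))$ points in $B(0,4)$ is a starting set.*

*Proof.* Translate $x_*$ to $0$ and write $R=R_F$. Let $0=r_1<r_2=\sigma\le\dots\le r_d\le2$ be the moduli of the zeros, and put $r_{d+1}=\infty$. The degree $D$ of $R$ is at most $d^C$. So is the size of the set $Z$ consisting of the critical points of $R$ and the points where (2.1) is undefined.

By Lemma 2.2(b), each orbit meets the annulus $\sigma/(2K)<|x|<\sigma/K$ at most once. The annulus therefore contains a disc $\Delta=B(w,4\rho)$, with $\rho\ge\sigma d^{-C}$, that misses $Z$ and all its forward images. Every inverse branch $\psi$ of every $R^n$ is univalent on $\Delta$. From $\psi(\Delta)$ the method is defined and converges to $0$.

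Call $P=\psi(\bar B(w,\rho))$ a *piece of generation $n$*. Pieces are convex, because the radius of convexity for univalent functions is $2-\sqrt3>1/4$. By Koebe's distortion and one-quarter theorems, $\psi(\Delta)$ contains the disc of radius $c\operatorname{diam}P$ about each point of $P$. See [5] for these facts.

Let $n_0$ be an absolute integer, fixed below. For $s\ge\sigma$ and an integer $j\ge0$, call $(E,j)$ *admissible at $s$* if $E\subset\bar B(0,s)$ is compact and is covered by at most $D^{n_0j}$ pieces of generation at most $n_0j+5\log(s/\sigma)$. Put
$$\Phi(s)=\sup\{2^{-j}\gamma(E)/s:(E,j)\text{ is admissible at }s\}.$$
Then $\Phi\le1$, $\Phi(\sigma)\ge d^{-C}$, and
$$\Phi(s')\ge(s/s')\Phi(s)\qquad(s'\ge s).\tag{3.5}$$
We claim that, with $K_1=300K$ and $2\le m\le d$,
$$\Phi(s')\ge c\,\Phi(s)\qquad\text{if }K_1r_m\le s\le s'\le r_{m+1}/K_1.\tag{3.6}$$

Put $\lambda=\lambda_m$ and $L=30s\lambda^{-n_0}$. By (3.5) we may assume $s'\ge2L$. Lemma 2.2(a) gives
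$$|R^k(x)-\lambda^kx|\le|\lambda^kx|/100\qquad\text{if }s/2\le|\lambda^kx|\le|x|\le s'.\tag{3.7}$$
Choose $(E,j)$ admissible at $s$ with $2^{-j}\gamma(E)>s\Phi(s)/2$. Let $\phi$ be extremal for $E$, and put $E'=R^{-n_0}(E)\cap\bar B(0,L)$.

By (3.7), $\phi\circ R^{n_0}$ is holomorphic on $B(0,2L)\setminus E'$. By (C2) and (3.7), on $|x|=3L/2$ it equals $\gamma(E)/(\lambda^{n_0}x)$ up to a relative error less than $1/2$. So (C3) yields
$$\gamma(E')\ge\tfrac1{14}(5/4)^{n_0}\gamma(E).$$
On the other hand, $(E'\cap\bar B(0,s),j+1)$ is admissible at $s$, so $\gamma(E'\cap\bar B(0,s))<4\gamma(E)$. By (C1), we can fix $n_0$ so that the part of $E'$ in $s\le|x|\le L$ has capacity at least $\gamma(E)$.

Cover this annulus by a bounded number of discs $Q=\bar B(a,|a|/10)$ with $s\le|a|\le L$. By (C1), one of them satisfies $\gamma(E'\cap Q)\ge c\gamma(E)$.

Let $k\ge0$ be maximal such that $a'=\lambda^{-k}a$ has $|a'|\le s'/2$. Then $\lambda^{-k}\ge cs'/s$ and $k\le5\log(s'/s)$. By (3.7) and Cauchy's estimate, $g=\lambda^{-k}R^k$ satisfies $|g'-1|\le0.06$ on $B(a',|a'|/4)$, so it is injective there. By Rouché's theorem, $R^k(B(a',|a'|/8))\supset Q$.

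Let $E''$ be the preimage of $E'\cap Q$ under $R^k$ in this disc, and let $\phi_1$ be extremal for $E'\cap Q$. Applying (C3) to $\frac12(\phi_1\circ R^k)g'$ and changing variables gives
$$\gamma(E'')\ge c\lambda^{-k}\gamma(E'\cap Q)\ge c(s'/s)\gamma(E).$$
The intersection of a piece with $Q$ is connected, so its preimage under this branch lies in a single piece. Thus $(E'',j+1)$ is admissible at $s'$, which proves (3.6).

The part of $[\sigma,2]$ outside the intervals in (3.6) has logarithmic length at most $2d\log K_1$. Hence (3.5) and (3.6) give $\Phi(2)\ge d^{-Cd}$. Take $(E,j)$ admissible at $2$ with $2^{-j}\gamma(E)\ge d^{-Cd}$. Since $\gamma(E)\le2$, we have $j\le Cd\log d$. By (C1), one of the covering pieces that meet $E$ has diameter at least
$$cD^{-n_0j}d^{-Cd}\ge\exp(-Cd\log^2d).$$
Its generation is at most $C(d\log d+|\log\sigma|)$, and the theorem follows. ∎

**Remark 3.5.** (a) For fixed $d$ and $q$, we have $\sigma^{-1/(50d)}>(2+|\log\sigma|)^q$ when $\sigma$ is small. So Theorems 3.3 and 3.4 give (1.3).

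(b) Every convergence ball centred at $x_*$ lies in $B(x_*,\sigma)$. No enlargement of the radius in [1] can therefore affect Theorem 3.3.

(c) Theorem 3.3 does not assert that the orbits never arrive. Its proof gives this stronger conclusion if the maps $G_m$ with $d/2<m\le d$ have no parabolic basins or rotation domains. We have not excluded these.

(d) The exact exponent of $d$ in $\log N_d$, which lies between $1/3$ and $1$, is not determined here. We claim no such lower bound for $b_1\ne b_*$.

## 4. Numerical example

**Example 4.1.** Let $F(x)=x^m$ on $C[0,1]$, and let $x_0$ be a function without zeros. Then (1.2) gives $x_n=\lambda_m^nx_0$, while Newton's method has the factor $1-1/m$. Formula (2.2) gives these rounded values.

| $m$ | 2 | 3 | 4 | 100 | $\to\infty$ |
|---|---|---|---|---|---|
| Newton | 0.500 | 0.667 | 0.750 | 0.990 | 1 |
| $b_1=0$ | 0.195 | 0.375 | 0.495 | 0.975 | 1 |
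| $b_1=b_*$ | 0.174 | 0.324 | 0.420 | 0.781 | 0.799 |

For $m=100$, reducing the error by a factor of $10^6$ takes about 1375, 545 and 56 steps, respectively.
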